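\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\MSE}{\operatorname{MSE}}
\newcommand{\wt}[1]{\langle #1\rangle}
\newcommand{\upi}{\underline\pi}
\newcommand{\cC}{\mathcal C}
\newcommand{\bl}{\mathbf l}
\newcommand{\aM}{\alpha_{\mathrm M}}

\title{Rate-Optimal Acceptance Rules for\\ Array-RQMC Metropolis--Hastings}
\author{Claude}
\date{Autonomous unpublished manuscript}

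\begin{document}
\maketitle

\begin{abstract}
This paper asks which acceptance probability should be used when $N$ Metropolis--Hastings chains are advanced by Array-RQMC. For independent inputs, Peskun's theorem selects the Metropolis rule. For scrambled nets, we show that a rule which rejects slightly more often converges at a faster rate in $N$. The rule rounds the target density down to a step function in the numerator of the acceptance ratio and keeps detailed balance exactly. With Gaussian random-walk proposals on $\R^p$ and Hilbert sorting, its sampling mean squared error is $\mathcal O(N^{-1-1/(p+1)})$. Under geometric ergodicity the bound is $\mathcal O(L^{-1}N^{-1-1/(p+1)})$, uniformly in the number $L$ of averaged steps. No acceptance rule, sorting rule or scrambled net has a better worst-case exponent over marginal distribution functions. For analytic targets, the Metropolis and Barker rules cannot do better than $N^{-1-1/(2p+1)}$, so Peskun's ordering is reversed by a power of $N$. In one dimension the new rule needs no extra density evaluations and improves the rate from $N^{-4/3}$ to $N^{-3/2}$.
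\end{abstract}

\section{Introduction}

Markov chain Monte Carlo approximates an expectation $\Pi(f)=\int f(x)\pi(x)\dd x$ by an average along a chain that leaves $\Pi$ invariant. The Metropolis--Hastings (MH) algorithm enforces invariance by accepting each proposed move with a suitable probability, and detailed balance leaves much freedom in that probability \cite{barker,hastings}. With independent inputs the best choice is known. The Metropolis rule, which accepts as often as possible, minimizes the asymptotic variance of every test function \cite{peskun,tierney}. We ask whether it remains the best choice when the inputs are randomized quasi-Monte Carlo (RQMC) points.

Array-RQMC \cite{llt} runs $N$ copies of a chain, sorts them at every step, and advances them with one fresh RQMC point set. L'Ecuyer, L\'ecot and Tuffin \cite{llt} proved variance $\mathcal O(N^{-3/2})$ for certain scalar chains simulated by inverting the transition distribution function. For Hilbert-sorted multidimensional chains, Gerber and Chopin \cite{gc} proved $o(N^{-1})$; see \cite{ho} for a recent account. Li, Wang, Deng and Liu \cite{li} obtained an explicit rate for Lipschitz transitions and a special point set, which does not cover an accept--reject step. The closest work is that of Du, Dick, Pan and Zhu \cite{ddpz}. For the Metropolis rule at a fixed horizon, they proved mean squared error (MSE) $\mathcal O(N^{-4/3})$ in one dimension. In dimension $p$ they obtained $\mathcal O(N^{-1-1/(p+2)})$ under hypotheses that they left unverified. They posed checkable multidimensional conditions and joint rates in $N$ and the horizon as open problems.

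The gap between $4/3$ and $3/2$ might seem to be the unavoidable price of an acceptance uniform. We show that it comes from the particular acceptance rule. Let $\upi\le\pi$ be positive and constant on the cells of a partition into boxes, and accept a symmetric proposal from $z$ to $y$ with probability
\begin{equation}\label{eq:stair}
 \alpha(z,y)=\frac{\min\{\upi(z),\upi(y)\}}{\pi(z)} .
\end{equation}
With this change, Hilbert-sorted Array-RQMC has MSE of order $N^{-1-1/(p+1)}$. The hypotheses can be checked directly for dependent targets, and under geometric ergodicity the bound decays inversely with the averaging length. We prove that this exponent is optimal among all acceptance and sorting rules, and that the Metropolis rule does not attain it. The rule \eqref{eq:stair} can be taken within a factor $e^{-\delta}$ of the Metropolis rule for any $\delta>0$.

Several ingredients are known. Acceptance probabilities written as a symmetric function divided by $\pi(z)$ go back to Stein \cite[p.~112]{liu}, and Minh and Minh \cite{minh} describe them through minorants. The chain defined by \eqref{eq:stair} is a Metropolis chain for $\upi$ with geometric holding times, as in the importance Markov chain of \cite{andral}. He and Wang \cite{hw} and He \cite{he} showed that scrambled nets benefit from discontinuities parallel to some coordinate axes. We use the innovation decomposition of \cite{ddpz}, and our lower bounds use an auxiliary function in the spirit of Roth \cite{roth}. To our knowledge, the use of the acceptance rule to change the convergence exponent is new, as is the determination of the best exponent.

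Section~\ref{sec:background} fixes the setting, Section~\ref{sec:main} states the results, and Section~\ref{sec:discussion} discusses their limits. Appendix~\ref{app:tools} collects common tools. Appendices~\ref{app:upper} and~\ref{app:lower} prove the upper and lower bounds.

\section{Background and Array-RQMC}\label{sec:background}

\subsection{Notation}
The state space is $\R^p$, and $\wt x:=1+|x|$. A \emph{box} is a product of $p$ intervals of any type, possibly degenerate or unbounded. We write $C^p_{\rm pol}$ for the functions in $C^p(\R^p)$ whose partial derivatives of orders $0,\dots,p$ grow at most polynomially. A point of $[0,1)^{p+2}$ is written $(v,u,w)$ with $u\in[0,1)^p$, and its coordinates are numbered $0,\dots,p+1$. Unadorned $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$ of a unit cube. Positive constants $c,C$ may change from line to line and never depend on $N$.

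\subsection{Array-RQMC and Hilbert ordering}
Fix $\sigma>0$. Let $q$ be the $\mathcal N(0,\sigma^2I_p)$ density and put $\xi(u):=\sigma(\Phi^{-1}(u_1),\dots,\Phi^{-1}(u_p))$. Other proposal covariances reduce to this one by a linear change of variables. An \emph{acceptance rule} is a Borel map $\alpha:\R^p\times\R^p\to[0,1]$. It defines the update
\[
 \Psi(z,u,w):=z+\xi(u)\,\one\{w\le\alpha(z,z+\xi(u))\}.
\]
We use the same point sets as \cite{ddpz}.

\begin{assumption}[Point sets]\label{ass:points}
The integers $b\ge2$ and $t\ge0$ are fixed, and $N=b^m$ with $m\ge t$. Each step uses an independent nested uniform scramble $\{W_i=(V_i,U_i,\Omega_i)\}_{i=1}^N$ of a $(t,m,p+2)$-net in base $b$. Every interval $[i/N,(i+1)/N)$, $0\le i<N$, contains exactly one of the sorting coordinates.
\end{assumption}

All $N$ particles start at a deterministic point $x_0$. A \emph{sorting rule} orders the particles before each step in any way determined by the past. Let $Z_N(v)$ be the particle of rank $\lfloor Nv\rfloor$, with ranks counted from $0$. The new particles are $\Psi(Z_N(V_i),U_i,\Omega_i)$.

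The \emph{Hilbert sort} \cite{gc} orders the particles by $\iota(\psi(x))$. Here $\iota$ is a Borel right inverse of the Hilbert curve $[0,1]\to[0,1]^p$, which is H\"older continuous with exponent $1/p$ \cite{heowen}. The map $\psi(x)=(\psi_r(x_r))_{r\le p}$ takes values in $[0,1]^p$, and we require $\psi_r'(x)\ge c\wt x^{-a_\psi}$ for some $a_\psi$. The Cauchy distribution function is an example. For $p=1$ this is the natural order.

\section{Acceptance rules and main results}\label{sec:main}

\subsection{The staircase algorithm}
The Metropolis rule is $\aM(z,y)=1\wedge(\pi(y)/\pi(z))$, and Barker's rule is $\pi(y)/(\pi(z)+\pi(y))$. A rule is \emph{reversible} if $\pi(z)\alpha(z,y)$ is symmetric, which forces $\alpha\le\aM$. It is \emph{comparable} if it is reversible and $\alpha\ge\kappa\aM$ for some $\kappa>0$.

\begin{definition}[Staircase rule]
A partition of $\R^p$ into boxes, called cells, is \emph{tame} if the number of cells meeting $\{|x|\le R\}$ is bounded by a polynomial in $R$. A \emph{staircase rule} is a rule of the form \eqref{eq:stair}, where $0<\upi\le\pi$ and $\upi$ is constant on each cell of a tame partition.
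\end{definition}

A staircase rule is reversible, and it is comparable if $\upi\ge\kappa\pi$. It does not depend on $N$, and normalizing constants cancel from it.

The reason for its advantage is geometric. Given the cells of $z$ and $y$, acceptance is the event $w\le\text{const}/\pi(z)$. The cell of $y$ is decided by inequalities that each involve $z$ and a single $u_r$. Every discontinuity therefore involves the state and at most one uniform, or $p+1$ variables in all. The Metropolis surface $w=\pi(z+\xi(u))/\pi(z)$ involves $2p+1$ variables.

\subsection{Finite-horizon target and stationary bias}
Let $(X_j)$ be the chain driven by independent inputs from $X_0=x_0$, with kernel $\mathsf P$ and marginal laws $\nu_j$. Let $\widehat\nu_j$ be the empirical law of the particles after $j$ steps. For $0\le T_0<T$ and $L:=T-T_0$, put
\[
 \widehat\mu_{N,T}(f):=\frac1L\sum_{j=T_0+1}^T\widehat\nu_j(f),\qquad
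 \mu_T(f):=\frac1L\sum_{j=T_0+1}^T\nu_j(f).
\]
The first is unbiased for the second. We write $\MSE(f):=\E[(\widehat\mu_{N,T}(f)-\mu_T(f))^2]$.

\begin{assumption}[Target]\label{ass:target}
The density $\pi$ is positive and $\log\pi\in C^p_{\rm pol}$.
\end{assumption}

\begin{assumption}[Ergodicity]\label{ass:erg}
The density $\pi$ decays faster than every power of $|x|$. The Metropolis kernel $\mathsf P_{\rm M}$ has norm $\lambda<1$ on the mean-zero subspace of $L^2(\Pi)$.
\end{assumption}

The condition $\lambda<1$ follows from geometric ergodicity of the ordinary Metropolis chain \cite{rr}. We treat two settings together.
\begin{itemize}
\item[(F)] Assumptions \ref{ass:points} and \ref{ass:target} hold. The horizon is fixed, and constants may depend on $T$.
\item[(E)] In addition, Assumption \ref{ass:erg} holds and $\alpha$ is comparable. All constants, including those implicit in ``sufficiently large'', are independent of $T_0$ and $T$.
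\end{itemize}
In (E), Lemma~\ref{lem:laws} gives $|\mu_T(f)-\Pi(f)|\le C/L$ for $f$ of polynomial growth. The bias therefore does not contribute to the asymptotic variance
\[
 \operatorname{AV}_N(\alpha,f):=\limsup_{T\to\infty}\,T\,\E[(\widehat\mu_{N,T}(f)-\Pi(f))^2]\qquad(T_0\text{ fixed}).
\]

\subsection{Multidimensional theorems}

\begin{theorem}[Staircase bound]\label{thm:upper}
In setting (F) or (E), use a staircase rule and the Hilbert sort. For each $\varphi\in C^p_{\rm pol}$ there is $C<\infty$ such that, for all admissible $N$ and all boxes $A$,
\[
 \MSE(\varphi\one_A)\le C\,L^{-1}N^{-1-1/(p+1)} .
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:upper}.\end{proof}

Taking $A=\R^p$ covers all polynomials, with no logarithmic loss. By Minkowski's inequality, the bound extends to a constant plus a signed mixture of box indicators, with $C$ multiplied by the squared total variation of the mixing measure. This includes $\widetilde f\circ\psi$ for every left-continuous $\widetilde f$ of finite Hardy--Krause variation \cite{ad}, the class used in \cite{ddpz}.

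\begin{theorem}[Optimality of the exponent]\label{thm:lower}
Use any acceptance rule and any sorting rule. In setting (F), suppose that $\Prob(X_{T-1}\ne x_0,\ X_T\ne X_{T-1})>0$. In setting (E), let $L$ be sufficiently large. Then, for all sufficiently large admissible $N$,
\[
 \max_{1\le r\le p}\ \sup_{y\in\R}\ \MSE(\one\{x_r\le y\})\ge c\,L^{-1}N^{-1-1/(p+1)} .
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:optimal}.\end{proof}

In (E) the constants depend on $\alpha$ only through $\kappa$. Letting the rule vary with $N$ at a fixed $\kappa$ therefore does not help. To compare staircase rules with the classical ones, we also need a lower bound for the latter.

\begin{proposition}[Classical rules]\label{prop:classical}
Use the Metropolis or Barker rule and any sorting rule, and let $\log\pi$ be real-analytic. Let $f$ be a Borel function of polynomial growth that is continuous almost everywhere and not almost everywhere constant. In setting (F) let $T\ge2$, and in setting (E) let $L$ be sufficiently large. Then, for all sufficiently large admissible $N$,
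\[
 \MSE(f)\ge c\,L^{-1}N^{-1-1/(2p+1)} .
\]
\end{proposition}
\begin{proof}See Appendix~\ref{app:classical}.\end{proof}

\begin{corollary}[Reversal of Peskun's ordering]\label{cor:peskun}
Suppose that Assumptions \ref{ass:points}, \ref{ass:target} and \ref{ass:erg} hold, that $\log\pi$ is real-analytic, and that the Hilbert sort is used. For every $\delta>0$ there is a reversible rule $\alpha$ with $e^{-\delta}\aM\le\alpha\le\aM$ such that
\[
 \frac{\operatorname{AV}_N(\alpha,f)}{\operatorname{AV}_N(\aM,f)}
 =\mathcal O\bigl(N^{-p/((p+1)(2p+1))}\bigr)
\]
for every test $f=\varphi\one_A$ of Theorem~\ref{thm:upper} that is not almost everywhere constant.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:upper} to the rule of Proposition~\ref{prop:cubes} below, and Proposition~\ref{prop:classical} to $\aM$.
\end{proof}

For $N$ independent chains the same ratio is at least $1$ \cite{peskun,tierney}.

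\subsection{One-dimensional specialization}
For $p=1$ it is enough to round the log density. Let $\widetilde\pi$ be any positive multiple of $\pi$, fix $\delta>0$, and set
\begin{equation}\label{eq:round}
 \alpha_\delta(z,y):=\frac{\exp\bigl(\delta\lfloor\delta^{-1}\log\min\{\widetilde\pi(z),\widetilde\pi(y)\}\rfloor\bigr)}{\widetilde\pi(z)} .
\end{equation}
This uses the same two density values as the Metropolis rule. The cells are never computed.

\begin{corollary}[Rounded log density]\label{cor:oned}
Let $p=1$, use the natural order and the rule \eqref{eq:round}, and let Assumptions \ref{ass:points} and \ref{ass:target} hold. Suppose that $\pi$ has finitely many intervals of monotonicity. If $f$ has bounded variation or lies in $C^1_{\rm pol}$, then $\MSE(f)=\mathcal O_T(N^{-3/2})$. Under Assumption~\ref{ass:erg}, $\MSE(f)\le CL^{-1}N^{-3/2}$ for all $T_0<T$.
\end{corollary}
\begin{proof}
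The rule has the form \eqref{eq:stair} with $e^{-\delta}\pi\le\upi\le\pi$. On each interval of monotonicity the level sets of $\upi$ are intervals. They form a tame partition because $\log\pi$ grows polynomially. By the Jordan decomposition, a function of bounded variation is a constant plus a finite signed mixture of indicators of open or closed half-lines. Now apply Theorem~\ref{thm:upper}.
\end{proof}

\subsection{Checkable verification routes}

\begin{proposition}[Cubical staircases]\label{prop:cubes}
Under Assumption~\ref{ass:target}, for each $\delta>0$ there is a staircase rule with $\upi\ge e^{-\delta}\pi$.
\end{proposition}
\begin{proof}
For $j\in\mathbb Z^p$, let $K_j>0$ bound $|\nabla\log\pi|$ on $j+[0,1)^p$, with $K_j$ of polynomial growth. Split this cube into $\lceil K_j\sqrt p/\delta\rceil^p$ equal subcubes. The resulting partition is tame. On each subcube, $\log\pi$ is within $\delta/2$ of its value at the center. Let $\upi$ be $e^{-\delta/2}$ times the value of $\pi$ at the center.
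\end{proof}

This rule evaluates the density at the center of the proposed cell, and at the proposal itself only after acceptance. Table~\ref{tab:targets} lists the targets of the experiments in \cite{ddpz}. All satisfy Assumption~\ref{ass:target} and have analytic log densities. In the first and third rows, geometric ergodicity follows from the criterion for super-exponential tails in \cite{jh}. The logistic posterior is log-concave, and its log density has bounded gradient and Hessian, so the isoperimetric bounds of \cite{alpw} give $\lambda<1$.

\begin{table}[ht]
\centering\small
\caption{Staircase rules and the resulting MSE bounds.}\label{tab:targets}
\begin{tabular}{@{}llcl@{}}
\toprule
Target & Rule & Setting & MSE order\\
\midrule
Scalar normal, double well, Gaussian mixture & \eqref{eq:round} & (E) & $L^{-1}N^{-3/2}$\\
Student-$t$ & \eqref{eq:round} & (F) & $N^{-3/2}$\\
Gaussian on $\R^p$ & cubes & (E) & $L^{-1}N^{-1-1/(p+1)}$\\
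Proper flat-prior logistic posterior & equal cubes & (E) & $L^{-1}N^{-1-1/(p+1)}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion and conclusions}\label{sec:discussion}
Under Array-RQMC the convergence exponent depends on the shape of the acceptance region. An arbitrarily small loss of acceptance probability is enough to reach the optimal exponent $1+1/(p+1)$, with the invariant law unchanged.

The results are asymptotic in $N$, and we report no numerical experiments. We have not tracked how the constants depend on $p$ or $\delta$. They cannot in general stay bounded as $\delta\to0$, since the rule then tends to $\aM$. The particle count at which the gain appears remains to be determined. Our condition on $\psi$ also excludes the Gaussian distribution function used for sorting in the experiments of \cite{ddpz}.

Theorem~\ref{thm:lower} concerns the worst marginal distribution function and nested scrambled nets. It leaves open whether a particular smooth test, or another type of point set, admits a faster rule. For $p>1$, it would also be useful to reach the optimal exponent without a known gradient bound.

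\appendix

\section{Common tools}\label{app:tools}

\subsection{Scrambled nets and innovations}
Let $E^r_k$ average a function in coordinate $r$ over $b$-adic intervals of length $b^{-k}$. Put $\Delta_0^r:=E^r_0$ and $\Delta^r_k:=E^r_k-E^r_{k-1}$. For fixed $r$, the $\Delta^r_k$ are mutually orthogonal projections that sum to the identity. We omit $r$ for functions of one variable.

Write $Q_Ng:=N^{-1}\sum_ig(W_i)$. Each $W_i$ is uniform, and different coordinates are scrambled independently. The rule $Q_N$ is exact for indicators of elementary intervals of volume $b^{t-m}$. For $g\in L^2$, Owen \cite{owen98} proved
\begin{equation}\label{eq:gain}
 \operatorname{Var}(Q_Ng)\le\Gamma\|g\|^2/N,\qquad \Gamma:=b^t\bigl((b+1)/(b-1)\bigr)^{p+2}.
\end{equation}
Let $n_r(i,i')$ be the number of leading digits shared by points $i$ and $i'$ in coordinate $r$. Scrambling preserves it. Given $W_i$, coordinate $r$ of $W_{i'}$ is uniform among the numbers that share exactly that many digits \cite{owen97}. Hence
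\begin{equation}\label{eq:pair}
 \E[F(W_i)g(W_{i'})]=\Bigl\langle F,\prod_r\mathcal T^r_{n_r(i,i')}g\Bigr\rangle,\qquad
 \mathcal T_n:=E_n-\frac{\Delta_{n+1}}{b-1},\quad \mathcal T_\infty:=I .
\end{equation}

For $G$ of polynomial growth, define the innovation at step $s$ and its integrand by
\begin{equation}\label{eq:innovation}
 \eta_s(G):=\widehat\nu_s(G)-\widehat\nu_{s-1}(\mathsf PG),\qquad
 g(v,u,w):=G(\Psi(Z_N(v),u,w)).
\end{equation}
Then $\eta_s(G)=Q_Ng-\int g$ is centered given the past. It follows that $\E\widehat\nu_s=\nu_s$, and \eqref{eq:gain} gives
\begin{equation}\label{eq:crude}
 \E\,\eta_s(G)^2\le\Gamma\nu_s(G^2)/N .
\end{equation}
We have $\widehat\nu_j(f)-\nu_j(f)=\sum_{s\le j}\eta_s(\mathsf P^{j-s}f)$, and innovations at different steps are orthogonal. Thus, as in \cite{ddpz},
\begin{equation}\label{eq:mse}
 \MSE(f)=\frac1{L^2}\sum_{s=1}^T\E\,\eta_s(G_s)^2,\qquad
 G_s:=\sum_{j=\max\{s,T_0+1\}}^T\mathsf P^{j-s}\bar f .
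\end{equation}
Here $\bar f:=f$ in (F) and $\bar f:=f-\Pi(f)$ in (E). The centering is allowed because $\eta_s$ vanishes on constants.

A \emph{block of level $k\le m$} consists of the particles $Z_N(v)$ with $v$ in one $b$-adic interval of length $b^{-k}$. Given $s$ and $k$, let $\mu$ be the empirical law of a uniformly chosen block, and let $Z,Z'$ be conditionally independent draws from $\mu$. Each has unconditional law $\nu_{s-1}$.

\subsection{Marginal laws}
Put $\mathsf Kf(z):=\int\alpha(z,y)q(y-z)f(y)\dd y$, and let $\mathsf r:=1-\mathsf K1$ be the rejection probability. Iterating $\mathsf Pf=\mathsf rf+\mathsf Kf$ gives
\begin{equation}\label{eq:renewal}
 \mathsf P^jf=\mathsf r^jf+\sum_{i=0}^{j-1}\mathsf r^i\,\mathsf K\mathsf P^{j-1-i}f .
\end{equation}
The displacement after $j$ steps is at most the total length of $j$ Gaussian increments. Hence, for $a\ge1$,
\begin{equation}\label{eq:growth}
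 |f|\le\wt\cdot^a\quad\Longrightarrow\quad|\mathsf P^jf(z)|\le C(1+j)^a\wt z^a .
\end{equation}

\begin{lemma}\label{lem:laws}
In both settings there is a bounded function $\bar\nu$, decaying faster than every power, such that $\nu_j\le\delta_{x_0}+\bar\nu(x)\dd x$ for $j\le T$. In (E), moreover, $\mathsf r\le\rho:=1-\kappa(1-\lambda)$, and for each $a\ge1$ there are $a',C$ such that
\begin{equation}\label{eq:mixing}
 |f|\le\wt\cdot^a\quad\Longrightarrow\quad|\mathsf P^j\bar f(z)|\le C(1+j)^{-6}\wt z^{a'}\qquad(j\ge0).
\end{equation}
\end{lemma}
\begin{proof}
In (F), use $\mathsf P(z,\mathrm dy)\le\delta_z(\mathrm dy)+q(y-z)\dd y$ and take $\bar\nu=\sum_{i=1}^T\binom Tiq^{*i}(\cdot-x_0)$.

In (E), let $\mathsf r_{\rm M}$ be the Metropolis rejection probability, which is continuous. For a ball $B$,
\[
 \int_B\mathsf r_{\rm M}\dd\Pi\le\int_B\mathsf P_{\rm M}\one_B\dd\Pi\le\Pi(B)^2+\lambda\Pi(B).
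\]
Shrinking $B$ gives $\mathsf r_{\rm M}\le\lambda$, and so $\mathsf r\le\rho$. The Dirichlet form of $\mathsf P$ lies between $\kappa$ and $1$ times that of $\mathsf P_{\rm M}$. Its spectrum on mean-zero functions therefore lies in $[-\lambda,\rho]$, and its norm there is at most $\rho$.

Reversibility gives $\alpha(z,y)q(y-z)\le\|q\|_\infty\pi(y)/\pi(z)$. By induction and the invariance of $\Pi$,
\[
 \nu_j\le\rho^j\delta_{x_0}+\frac{\|q\|_\infty}{\pi(x_0)}(1+\rho+\dots+\rho^{j-1})\,\Pi,
\]
so we may take $\bar\nu=C\pi$. The same inequality gives $|\mathsf Kh(z)|\le\|q\|_\infty\|h\|_{L^2(\Pi)}/\pi(z)$. With \eqref{eq:renewal} and Assumption~\ref{ass:target}, this yields $|\mathsf P^j\bar f(z)|\le C(1+j)\rho^j\exp(C\wt z^{a_1})$ for some $a_1$. That proves \eqref{eq:mixing} for $j\ge C_1\wt z^{a_1}$, if $C_1$ is large. For smaller $j$, use \eqref{eq:growth} and absorb $(1+j)^{a+6}$ into a power of $\wt z$.
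\end{proof}

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}
We first show that the propagated tests $G_s$ are smooth on cells and that Hilbert blocks are small. We then estimate the Haar components of the integrand and sum them.

Refine the partition by a fixed cubic grid so that all cells have diameter at most $1$. Then cut each cell along the faces of $A$ into at most $3^p$ boxes. Both $\upi$ and $\one_A$ are constant on the new cells. Let $y^{\cC}$ be the upper corner of the closure of the cell $\cC$. By tameness there is $a_0$ with
\begin{equation}\label{eq:tame}
 \sum_{\cC}\wt{y^{\cC}}^{-a_0}\le C,
\end{equation}
uniformly in $A$. No constant below depends on $A$.

We write $\|G\|_{(a)}\le M$ if, on each cell $\cC$, $G$ agrees with some $G_{\cC}\in C^p(\R^p)$ whose derivatives of orders $0,\dots,p$ are bounded by $M\wt x^a$ on $\overline{\cC}$.

\subsection{Propagated tests and Hilbert blocks}

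\begin{lemma}\label{lem:prop}
For $f=\varphi\one_A$ there is $a$ such that $\sum_{s=1}^T\|G_s\|_{(a)}^2\le CL$.
\end{lemma}
\begin{proof}
Let $\upi_{\cC}$ be the value of $\upi$ on $\cC$. For $z\in\cC$,
\[
 \mathsf Kh(z)=\frac{\upi_{\cC}}{\pi(z)}\int\Bigl(1\wedge\frac{\upi(y)}{\upi_{\cC}}\Bigr)q(y-z)h(y)\dd y .
\]
The first factor is at most $1$ on $\overline{\cC}$. Each of its derivatives equals that factor times a polynomial in the derivatives of $\log\pi$. In the integral, derivatives fall only on $q$. Hence there is $a_2$ such that $|h|\le\wt\cdot^a$ implies $\|\mathsf Kh\|_{(a+a_2)}\le C$. In particular, $\|\mathsf r\|_{(a_2)}\le C$.

In (F) the claim now follows from \eqref{eq:renewal} and \eqref{eq:growth}. In (E), the product rule gives $\|\mathsf r^i\|_{(pa_2)}\le C(1+i)^p\rho^i$. Inserting this and \eqref{eq:mixing} into \eqref{eq:renewal} gives $\|\mathsf P^j\bar f\|_{(a)}\le C(1+j)^{-6}$ for some $a$. Therefore $\|G_s\|_{(a)}\le C$ for $s>T_0$, and $\|G_s\|_{(a)}\le C(T_0+1-s)^{-5}$ for $s\le T_0$.
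\end{proof}

\begin{lemma}\label{lem:hilbert}
For Hilbert blocks of level $k$, $a\ge0$ and $0<\gamma<1$,
\begin{align}
 \E\bigl[\wt Z^a(1\wedge|Z-Z'|)^\gamma\bigr]&\le Cb^{-k\gamma/p},\label{eq:close}\\
 \E\bigl[(\wt Z^a+\wt{Z'}^a)\one\{Z,Z'\text{ lie in different cells}\}\bigr]&\le Cb^{-k/(p+1)}.\label{eq:split}
\end{align}
\end{lemma}
\begin{proof}
Put $d:=|\psi(Z)-\psi(Z')|$. The ranges of the sorting key over the $b^k$ blocks have total length at most $1$. H\"older continuity of the curve therefore gives $\E d^p\le Cb^{-k}$. The condition on $\psi$ gives $1\wedge|Z-Z'|\le C\wt Z^{a_\psi}d$. All moments of $Z$ are bounded by Lemma~\ref{lem:laws}, so H\"older's inequality with exponent $p/\gamma>1$ proves \eqref{eq:close}.

In \eqref{eq:split}, the event $|Z-Z'|\ge1$ is covered by \eqref{eq:close} with $\gamma=p/(p+1)$. Otherwise $\wt Z$ and $\wt{Z'}$ agree within a factor $2$, and one of the two points differs from $x_0$. Let $D(z)$ be the distance from $z$ to the boundary of its cell. By symmetry it suffices to bound
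\[
 \E\bigl[\wt Z^a\one\{Z\ne x_0,\ D(Z)\le C\wt Z^{a_\psi}d\}\bigr].
\]
Put $\varepsilon:=b^{-k/(p+1)}$. If $d>\varepsilon\wt Z^a$, then $\wt Z^a\le(d/\varepsilon)^p$, and this case contributes at most $C\varepsilon^{-p}b^{-k}=C\varepsilon$. In the other case $D(Z)\le C\varepsilon\wt Z^{a+a_\psi}$. Within a cell, $\{D\le\tau\}$ has volume at most $2p\tau$. By Lemma~\ref{lem:laws} and \eqref{eq:tame}, this case contributes at most
\[
 C\varepsilon\sum_{\cC}\wt{y^{\cC}}^{2a+a_\psi}\sup_{\cC}\bar\nu\le C\varepsilon.\qedhere
\]
\end{proof}

\subsection{Haar estimates}
For $\bl\in\mathbb N_0^{p+1}$, put $\Delta_{\bl}:=\prod_{r=1}^{p+1}\Delta^r_{l_r}$ and $|\bl|:=\sum_rl_r$. Set $\gamma_\pm:=(p\pm\frac12)/(p+1)$. Both numbers lie in $[\frac14,1)$.

\begin{lemma}\label{lem:haar}
Let $\|G\|_{(a)}\le1$ and $g_z(u,w):=G(\Psi(z,u,w))$. There are $a',C$ such that
\begin{equation}\label{eq:haar1}
 \|\Delta_{\bl}g_z\|^2\le C\wt z^{a'}b^{-3|\bl|/4}.
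\end{equation}
If $z,z'$ lie in the same cell and $\gamma_1,\dots,\gamma_{p+1}\in\{\gamma_-,\gamma_+\}$, then
\begin{equation}\label{eq:haar2}
 \|\Delta_{\bl}(g_z-g_{z'})\|^2\le C\wt z^{a'}\sum_{r=1}^{p+1}
 b^{-3(|\bl|-l_r)/4}\,b^{-(1-\gamma_r)l_r}|z-z'|^{\gamma_r}.
\end{equation}
\end{lemma}
\begin{proof}
Let $z\in\cC$. For each cell $\cC'$, put $\theta_{\cC'}(z):=(\upi_{\cC}\wedge\upi_{\cC'})/\pi(z)$. With $y=z+\xi(u)$,
\begin{equation}\label{eq:cells}
 g_z=G(z)+\sum_{\cC'}\one\{w\le\theta_{\cC'}(z)\}\bigl[(G\one_{\cC'})(y)-G(z)\one_{\cC'}(y)\bigr].
\end{equation}
For $y\in\cC'$, the fundamental theorem of calculus in each coordinate gives
\[
 G(y)=\sum_{S\subseteq\{1,\dots,p\}}(-1)^{|S|}\int_{[y_S,\,y^{\cC'}_S]}\partial^SG_{\cC'}(x_S,y^{\cC'}_{S^c})\dd x_S .
\]
Thus $G\one_{\cC'}$ is a signed mixture of indicators of boxes $B\subseteq\cC'$. The mixing measure does not depend on $z$ and has total variation at most $C\wt{y^{\cC'}}^a$.

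For a box $B\subseteq\cC'$, write $u_{p+1}=w$ and
\[
 F_z:=\one_B(z+\xi(u))\,\one\{w\le\theta_{\cC'}(z)\}=\prod_{r=1}^{p+1}\one_{I_r(z)}(u_r),
\]
where each $I_r(z)$ is an interval. Put $e_r:=\exp(-|y^{\cC'}_r-z_r|)$ for $r\le p$. Put $e_{p+1}:=1+\sup_{\cC}|\nabla\log\pi|$, which is bounded by a polynomial in $\wt z$. For $z'\in\cC$ and all $r$,
\[
 |I_r(z')|\le Ce_r,\qquad|I_r(z)\triangle I_r(z')|\le Ce_r|z-z'| .
\]
For $r\le p$ this holds because the Gaussian density is at most $Ce^{-|x|}$. For $r=p+1$ it holds because $|\nabla\theta_{\cC'}|\le|\nabla\log\pi|$ on the convex set $\cC$.

Let $\chi$ be a step function on $[0,1)$ with $|\chi|\le1$ and at most four jumps. For $l\ge1$, $\Delta_l\chi$ vanishes on every interval of level $l-1$ that contains no jump. Hence, for $l\ge0$ and $0\le\gamma\le1$,
\[
 \|\Delta_l\chi\|^2\le\min\{Cb^{-l},\|\chi\|^2\}\le Cb^{-(1-\gamma)l}\|\chi\|^{2\gamma}.
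\]
Apply this with $\gamma=\frac14$ to each factor of $F_z$. Next write $F_z-F_{z'}$ as a telescoping sum of $p+1$ products, the $r$th of which contains the factor $\one_{I_r(z)}-\one_{I_r(z')}$. Use $\gamma=\gamma_r$ for that factor and $\gamma=\frac14$ for the others. This proves \eqref{eq:haar1} and \eqref{eq:haar2} for $F_z$, with the additional factor $\prod_{r\le p}e_r^{1/4}\le\exp(-|y^{\cC'}-z|/4)$ on the right.

The coefficient $G(z)$ in \eqref{eq:cells} satisfies $|G(z)|\le\wt z^a$ and $|G(z)-G(z')|\le C\wt z^a|z-z'|$. Differencing it produces a term with the factor $b^{-3|\bl|/4}|z-z'|^2$. This is dominated by each summand in \eqref{eq:haar2}, since $1-\gamma_r\le\frac34$ and $|z-z'|\le1$. Finally, apply Minkowski's inequality over $B$ and $\cC'$. The sum over cells is controlled by \eqref{eq:tame} and $\wt y\le\wt z\wt{y-z}$, which give
\[
 \sum_{\cC'}\wt{y^{\cC'}}^a\exp(-|y^{\cC'}-z|/8)\le C\wt z^{a+a_0}.\qedhere
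\]
\end{proof}

\subsection{Completion of the proof}
By \eqref{eq:mse} and Lemma~\ref{lem:prop}, it suffices to show that $N\E\,\eta_s(G)^2\le Cb^{-m_0/(p+1)}$ whenever $\|G\|_{(a)}\le1$, where $m_0:=m-t$. Let $g$ be as in \eqref{eq:innovation}. For $|\bl|\le m_0$, the net integrates $E^0_{m_0-|\bl|}\Delta_{\bl}g$ exactly. Subtract these functions from $g$ and apply \eqref{eq:gain} to obtain
\begin{equation}\label{eq:twosums}
 \frac N\Gamma\E\,\eta_s(G)^2\le\sum_{|\bl|\le m_0}\E\|(I-E^0_{m_0-|\bl|})\Delta_{\bl}g\|^2+\sum_{|\bl|>m_0}\E\|\Delta_{\bl}g\|^2 .
\end{equation}
By \eqref{eq:haar1}, the second sum is at most $Cb^{-m_0/2}\sum_{\bl}b^{-|\bl|/4}$, which is small enough.

A term of the first sum equals $\frac12\E\|\Delta_{\bl}(g_Z-g_{Z'})\|^2$ for blocks of level $k=m_0-|\bl|$. By \eqref{eq:haar1} and \eqref{eq:split}, pairs in different cells contribute at most
\[
 Cb^{-3|\bl|/4}b^{-k/(p+1)}\le Cb^{-m_0/(p+1)}b^{-|\bl|/4},
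\]
which is summable over $\bl$.

For pairs in the same cell we use \eqref{eq:haar2} and \eqref{eq:close}. In the $r$th summand, put $l':=|\bl|-l_r$ and $x:=l_r-(m_0-l')/(p+1)$. Choose $\gamma_r=\gamma_-$ if $x\ge0$, and $\gamma_r=\gamma_+$ otherwise. Then
\[
 (1-\gamma_r)l_r+\frac{\gamma_rk}p=\frac{m_0-l'}{p+1}+x\Bigl(1-\frac{p+1}p\gamma_r\Bigr)=\frac{m_0-l'}{p+1}+\frac{|x|}{2p}.
\]
This summand therefore contributes at most $Cb^{-m_0/(p+1)}b^{-l'/4}b^{-|x|/(2p)}$. Summing first over $l_r$ and then over the other components of $\bl$ gives $Cb^{-m_0/(p+1)}$. This proves Theorem~\ref{thm:upper}. \qed

\section{Proofs of the lower bounds}\label{app:lower}
Throughout this appendix the sorting rule is arbitrary.

\subsection{A pair inequality and a clustering bound}
Choose a set $S$ of coordinates and levels $k_r\ge0$ with $\sum_{r\in S}k_r=m-t$. Put $\mathcal R:=\prod_{r\in S}(I-E^r_{k_r})$. Write $i\sim i'$ if $n_r(i,i')\ge k_r$ for all $r\in S$. By the net property, every equivalence class has $b^t$ elements.

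\begin{lemma}\label{lem:pair}
Let $g$ be as in \eqref{eq:innovation}, and let $F$ be a bounded function on $[0,1)^{p+2}$ determined by the past. Then
\[
 \Sigma:=\frac1N\sum_{i\sim i'}\E[F(W_i)\,(\mathcal Rg)(W_{i'})]\le\bigl(\Gamma\,\E\|F\|^2\bigr)^{1/2}\bigl(N\E\,\eta_s(G)^2\bigr)^{1/2},
\]
where the sum runs over ordered pairs and includes $i=i'$.
\end{lemma}
\begin{proof}
We have $\mathcal T_n(I-E_k)=0$ for $n<k$. By \eqref{eq:pair}, the sum may therefore be extended to all pairs. The projection $\mathcal R$ commutes with the operators $\mathcal T^r_n$, so it can be moved onto $F$. Since $\int\mathcal RF=0$, we get $\Sigma=N\E[Q_N(\mathcal RF)\,\eta_s(G)]$. Now apply the Cauchy--Schwarz inequality and \eqref{eq:gain}.
\end{proof}

\begin{lemma}\label{lem:cluster}
Let $\mathcal Q$ range over the half-open cubes of the grid $h\mathbb Z^p$, with the point $x_0$ removed. For blocks of level $k$,
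\[
 3^{-p}\,\Prob(Z\ne x_0,\ Z'\ne x_0,\ |Z-Z'|\le h)\le\E\sum_{\mathcal Q}\mu(\mathcal Q)^2\le Cb^k(h^p+N^{-1}).
\]
\end{lemma}
\begin{proof}
Points within distance $h$ lie in equal or adjacent cubes, which gives the first inequality. For the second, put $\beta_j^2:=\E\sum_{\mathcal Q}\widehat\nu_j(\mathcal Q)^2$, so that $\beta_0=0$. We have
\[
 \widehat\nu_j(\mathcal Q)=\widehat\nu_{j-1}(\mathsf r\one_{\mathcal Q})+\widehat\nu_{j-1}(\mathsf K\one_{\mathcal Q})+\eta_j(\one_{\mathcal Q}).
\]
The middle terms are each at most $\|q\|_\infty h^p$ and sum to at most $1$. Minkowski's inequality and \eqref{eq:crude} give
\[
 \beta_j\le(\sup\mathsf r)\,\beta_{j-1}+(\|q\|_\infty h^p)^{1/2}+(\Gamma/N)^{1/2}.
\]
Hence $\beta_j^2\le C(h^p+N^{-1})$ in both settings. Since $\widehat\nu_{s-1}$ is the average of the $b^k$ block laws, $\E\sum_{\mathcal Q}\mu(\mathcal Q)^2\le b^k\beta_{s-1}^2$.
\end{proof}

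We also use the local Lipschitz continuity of $\Phi^{-1}$. For each $R$ there is $K_R$ such that, for all large $l$,
\begin{equation}\label{eq:lip}
 |\xi(u)|\le R,\quad|u_r-u_r'|\le b^{-l}\quad\Longrightarrow\quad|\xi_r(u)-\xi_r(u')|\le K_Rb^{-l}.
\end{equation}

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:optimal}
We find a slab of width of order $N^{-1/(p+1)}$ whose indicator has variance of Monte Carlo order.

\paragraph{Parameters.}
Call a transition from $z$ with increment $\xi$ a \emph{bounded move} if $z\ne x_0$, $|z|\le R$, $|\xi|\le R$ and the proposal is accepted. We choose $R$, $c_0>0$ and a set $\mathcal S$ of steps, each of which is a bounded move of $(X_j)$ with probability at least $c_0$. In (F), take $\mathcal S=\{T\}$ and $R$ large, and put $\Lambda:=1$. In (E), take $R=1$ and $\mathcal S=\{s:\max\{T_0,s_0\}<s\le T\}$, and put $\Lambda:=1/(1-\rho)$. A suitable $s_0$ exists by \eqref{eq:mixing} and $\alpha\ge\kappa\aM$. In both settings $|\mathcal S|\ge cL$, provided that $L\ge2s_0$ in (E).

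With an integer $l_0$ to be chosen, set
\[
 \varepsilon:=\frac1{4\Lambda b^t},\qquad l:=\Bigl\lceil\frac m{p+1}\Bigr\rceil+l_0,\qquad k:=m-t-l,
\]
and put $\beta:=\varepsilon\sigma b^{-l}$ and $h:=\beta+K_Rb^{-l}$.

\paragraph{Most particles are isolated in some direction.}
Call a particle $z$ \emph{$r$-isolated} if the law $\mu$ of its level-$k$ block satisfies $\mu\{z':|z_r'-z_r|\le h\}\le\varepsilon$. Suppose that $z$ is not $r$-isolated. Then the grid interval of length $h$ containing $z_r$, together with its two neighbors, has marginal mass greater than $\varepsilon$. At most $3/\varepsilon$ grid intervals have this property. The particles of a block that are isolated in no direction therefore occupy at most $(3/\varepsilon)^p$ grid cubes. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:cluster},
\[
 \Prob(Z\ne x_0,\ Z\text{ is isolated in no direction})^2\le Cb^k(h^p+N^{-1})\le Cb^{-l_0}.
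\]
Fix $l_0$ so that this probability is at most $c_0/2$.

\paragraph{Choice of the slab.}
Consider the slabs $H=\{y:j\beta<y_r\le(j+1)\beta\}$ with $j\in\mathbb Z$ and $1\le r\le p$. Let $F_{s,H}(v,u,w)$ indicate that $Z_N(v)$ is $r$-isolated and that the input $(u,w)$ gives it a bounded move into $H$ at step $s$. Then $\sum_H\E\|F_{s,H}\|^2\ge c_0/2$ for $s\in\mathcal S$.

From any state, the values of $u_r$ that propose a point of $H$ have measure at most $\varepsilon b^{-l}$. In particular $\|F_{s,H}\|^2\le b^{-l}$. Only $\mathcal O(b^l)$ slabs can be reached by a bounded move, and only $p$ slabs contain $x_0$. For large $N$ there is therefore a slab $H\not\ni x_0$, in some direction $r$, with
\begin{equation}\label{eq:slab}
 \frac1{|\mathcal S|}\sum_{s\in\mathcal S}\E\|F_{s,H}\|^2\ge cb^{-l}.
\end{equation}

\paragraph{The main term.}
For $s\in\mathcal S$, put $G_s^\circ:=\one_H\sum_{j=0}^{T-s}\mathsf r^j$, so that $\one_H\le G_s^\circ\le\Lambda\one_H$. Apply Lemma~\ref{lem:pair} with $G=G_s^\circ$, $F=F_{s,H}$, $S=\{0,r\}$ and levels $(k,l)$. We have
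\[
 F\le g\le\Lambda\bigl[\one_H(Z_N(v)+\xi(u))+\one_H(Z_N(v))\bigr],\qquad
 \mathcal Rg\ge g-E^0_kg-E^r_lg .
\]
Suppose that $F(W_i)=1$ and $i'\sim i$. Then $V_i$ and $V_{i'}$ select the same block. If a particle $z'$ of that block satisfies $z'+\xi(U_{i'})\in H$, then by \eqref{eq:lip} its $r$th coordinate is within $h$ of that of the $r$-isolated particle $Z_N(V_i)$. Put $\zeta:=\one_H\circ Z_N$. Isolation and the choice of $\beta$ give, respectively,
\[
 E^0_kg(W_{i'})\le\Lambda[\varepsilon+E_k\zeta(V_{i'})],\qquad
 E^r_lg(W_{i'})\le\Lambda[\varepsilon+\zeta(V_{i'})].
\]
Given the past and all sorting coordinates, the event $F(W_i)=1$ has probability at most $b^{-l}$. Both $\zeta(V_{i'})$ and $E_k\zeta(V_{i'})$ have mean $\nu_{s-1}(H)$, which is at most $C\beta$ by Lemma~\ref{lem:laws}. Among the nonnegative terms $F(W_i)g(W_{i'})$ we keep only those with $i=i'$. This gives
\[
 \Sigma\ge(1-2\Lambda\varepsilon b^t)\E\|F\|^2-Cb^{-2l}=\tfrac12\E\|F\|^2-Cb^{-2l}.
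\]
Average over $\mathcal S$, and use \eqref{eq:slab}, Lemma~\ref{lem:pair} and Jensen's inequality. For large $N$,
\begin{equation}\label{eq:main}
 \frac1{|\mathcal S|}\sum_{s\in\mathcal S}N\E\,\eta_s(G_s^\circ)^2\ge cb^{-l}.
\end{equation}

\paragraph{The remainder.}
Take $f=\one_H$ in \eqref{eq:mse}. In (F), $G_T=G_T^\circ$. In (E), $G_s-G_s^\circ=\sum_{j=0}^{T-s}R_j$, where $R_j:=\mathsf P^j\one_H-\mathsf r^j\one_H-\Pi(H)$. If the chain has moved and lies in $H$ at time $j$, then one of its $j$ proposals fell in $H$. Thus $|R_j|\le C(1+j)\beta$. Lemma~\ref{lem:laws} also gives $|R_j(z)|\le C(1+j)^{-6}\wt z^{a'}$. The geometric mean of these bounds with weights $\frac23$ and $\frac13$ is summable in $j$, so $|G_s-G_s^\circ|\le C\beta^{2/3}\wt\cdot^{a'}$. By \eqref{eq:crude},
\[
 N\E\,\eta_s(G_s-G_s^\circ)^2\le Cb^{-4l/3}.
\]
Hence \eqref{eq:main} also holds for $G_s$ when $N$ is large, and \eqref{eq:mse} gives $\MSE(\one_H)\ge cL^{-1}N^{-1-1/(p+1)}$. The function $\one_H$ is a difference of two tests $\one\{x_r\le y\}$. One of them has MSE at least $\frac14\MSE(\one_H)$. \qed

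\subsection{Proof of Proposition \ref{prop:classical}}\label{app:classical}
Put $\mathcal D(z,\xi):=\log\pi(z+\xi)-\log\pi(z)$ and $\theta(z,\xi):=\alpha(z,z+\xi)$. For both rules, $\theta$ is a nondecreasing function of $\mathcal D$, with a continuous positive derivative where $\mathcal D<0$. Recall that a nonzero real-analytic function has a null zero set.

\begin{lemma}\label{lem:transversal}
Let $\xi$ have density $q$. For each $R$, as $\tau\downarrow0$,
\[
 \omega_R(\tau):=\sup_{z\ne z',\ |z|,|z'|\le R}\Prob\bigl(|\mathcal D(z,\xi)-\mathcal D(z',\xi)|\le\tau|z-z'|\bigr)\to0.
\]
\end{lemma}
\begin{proof}
Write $z'=z+de$ with $|e|=1$. The difference quotient is
\[
 \Xi(z,d,e;\xi)=\int_0^1e\cdot\nabla_z\mathcal D(z+xde,\xi)\dd x.
\]
It is continuous on the compact parameter set that includes $d=0$, and it is analytic in $\xi$. Suppose the claim fails. A convergent sequence of parameters and the reverse Fatou lemma then give $(z,d,e)$ with $\Prob(\Xi=0)>0$. Hence $\Xi(z,d,e;\cdot)\equiv0$. Whether $d>0$ or $d=0$, it follows that a nontrivial translate of $\pi$ is a multiple of $\pi$. The multiple is $1$ by integration. So $\pi$ is periodic, which is impossible.
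\end{proof}

\paragraph{Localization.}
In (F) let $G_*:=f$. In (E) let $G_*:=\sum_{j\ge0}\mathsf P^j\bar f$, which converges locally uniformly by \eqref{eq:mixing}. In that case $(1-\mathsf r)G_*=\bar f+\mathsf KG_*$, where $\mathsf r$ and $\mathsf KG_*$ are continuous. So in both settings $G_*$ is continuous almost everywhere and not almost everywhere constant.

The pairs $(z,y)$ with $G_*(z)\ne G_*(y)$ form a symmetric set of positive measure. The sets $\{\pi(z)=\pi(y)\}$ and $\{\partial_r\pi(y)=0\}$ are null. We can therefore choose continuity points $z_*\ne x_0$ and $y_*=z_*+\xi_*$ of $G_*$ such that $G_*(y_*)\ne G_*(z_*)$, $\pi(y_*)<\pi(z_*)$, and $\partial_r\pi(y_*)\ne0$ for all $r$. After changing the sign of $f$ if necessary, $G_*(y_*)>G_*(z_*)$.

Let $\mathcal S=\{T\}$ in (F), and $\mathcal S=\{s:\max\{T_0,s_0\}<s\le T-s_0\}$ in (E). Put
\[
 \mathcal N_j:=\{(z,\xi):|z-z_*|\le jd_0,\ |\xi-\xi_*|\le jd_0\},\qquad J(z,\xi):=G_s(z+\xi)-G_s(z).
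\]
For $d_0$ small and $s_0$ large, the following hold uniformly in $s\in\mathcal S$. We have $|G_s|\le C\wt\cdot^a$ and $\nu_{s-1}(|z-z_*|\le d_0)\ge c$. On $\mathcal N_2$,
\[
 z\ne x_0,\qquad c\le J\le C,\qquad\mathcal D\le-c,\qquad c\le|\partial_{\xi_r}\mathcal D|\le C\quad(1\le r\le p).
\]
By \eqref{eq:mse}, it suffices to prove $N\E\,\eta_s(G_s)^2\ge cN^{-1/(2p+1)}$ for $s\in\mathcal S$.

\paragraph{The auxiliary function.}
Use Lemma~\ref{lem:pair} with all coordinates in $S$. Give level $l:=\lceil m/(2p+1)\rceil+l_0$ to coordinates $1,\dots,p+1$, and level $k:=m-t-(p+1)l$ to coordinate $0$. Then $k\le pl-(2p+1)l_0$. Until $l_0$ is fixed at the end, constants do not depend on it.

There are $b^tN$ pairs $i\sim i'$. We can therefore choose $n\in(l+l_0,l+2l_0]$ such that at most $b^tN/l_0$ of them have $n_{p+1}(i,i')=n-1$. Call these pairs \emph{exceptional}.

Let $\chi_\theta:=\Delta_n\one_{[0,\theta]}$. It is supported on the interval of level $n-1$ containing $\theta$. On that interval it is nonincreasing, bounded by $1$ in absolute value, and of mean zero. Chebyshev's integral inequality gives
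\begin{equation}\label{eq:chi}
 0\le\langle\chi_\theta,\chi_{\theta'}\rangle\le b^{1-n}\one\{|\theta-\theta'|\le b^{1-n}\}.
\end{equation}
By scaling, $\|\chi_\theta\|^2\ge cb^{-n}$ when the fractional part of $b^{n-1}\theta$ lies in $[\frac14,\frac34]$. Define
\[
 F(v,u,w):=\one_{\mathcal N_1}(Z_N(v),\xi(u))\,\chi_{\theta(Z_N(v),\xi(u))}(w).
\]
On $\mathcal N_1$ we have $c\le|\partial_{\xi_1}\theta|\le C$. For large $n$ and each $z$, the condition on the fractional part thus holds for a fixed proportion of the increments. Consequently $cb^{-n}\le\E\|F\|^2\le b^{1-n}$.

\paragraph{Expansion of the pair terms.}
Apply \eqref{eq:pair} in the last coordinate, and expand $\mathcal R$ in the others. For $i\sim i'$,
\begin{gather*}
 \E[F(W_i)(\mathcal Rg)(W_{i'})]=\tau_{ii'}\sum_{S'\subseteq\{0,\dots,p\}}(-1)^{|S'|}\,\mathcal I(S'),\\
 \mathcal I(S'):=\E\bigl[\one_{\mathcal N_1}(z,\xi)\,J(z',\xi')\,\langle\chi_{\theta(z,\xi)},\chi_{\theta(z',\xi')}\rangle\bigr].
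\end{gather*}
Here $\tau_{ii}=1$, $\tau_{ii'}=-1/(b-1)$ for exceptional pairs, and $\tau_{ii'}\in\{0,1\}$ otherwise. The state and increment $(z,\xi)$ come from $W_i$. The pair $(z',\xi')$ comes from $W_{i'}$ after the coordinates in $S'$ are redrawn uniformly within their $b$-adic intervals of the chosen levels. Both states have law $\nu_{s-1}$, and $\xi$ has density $q$ and is independent of $(z,z')$. In particular $|\mathcal I(S')|\le Cb^{-n}$.

Suppose that the integrand of $\mathcal I(S')$ is nonzero and $N$ is large. Then \eqref{eq:chi} and \eqref{eq:lip} give
\begin{equation}\label{eq:hit1}
 |\mathcal D(z,\xi)-\mathcal D(z',\xi')|\le Cb^{-n},\qquad|\xi-\xi'|\le Cb^{-l}.
\end{equation}
If also $|z'|\le R$, then
\begin{equation}\label{eq:hit2}
 |\mathcal D(z,\xi)-\mathcal D(z',\xi)|\le C_Rb^{-l}.
\end{equation}
For large $R$, the part of $\mathcal I(S')$ with $|z-z'|>d_0$ is therefore bounded in absolute value by
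\[
 Cb^{-n}\Bigl(\E[\wt{z'}^a\one\{|z'|>R\}]+R^a\omega_R(C_Rb^{-l}/d_0)\Bigr).
\]
Let $N\to\infty$ and then $R\to\infty$. This part is $o(b^{-n})$, uniformly in $i,i'$ and $s$.

On the remaining part $(z',\xi')\in\mathcal N_2$, so $c\le J(z',\xi')\le C$. There are three cases.
\begin{itemize}
\item If $S'=\varnothing$, this part is nonnegative by \eqref{eq:chi}. For $i=i'$ it is at least $c\,\E\|F\|^2\ge cb^{-n}$.
\item If $S'$ contains some $r\ge1$, condition on everything except the redrawn $u_r'$. It is uniform on an interval of length $b^{-l}$. On that interval $\mathcal D(z',\xi')$ is monotone, with slope at least $c$ in absolute value. So \eqref{eq:hit1} has probability at most $Cb^{l-n}\le Cb^{-l_0}$.
\item If $S'=\{0\}$, then $(z,z')$ is distributed as $(Z,Z')$, and on this part neither point is $x_0$. By Lemma~\ref{lem:cluster}, the case $|z-z'|\le b^{l_0-l}$ has probability at most $Cb^k(b^{p(l_0-l)}+N^{-1})\le Cb^{-l_0}$. In the opposite case, \eqref{eq:hit2} has probability at most $\omega_{R_0}(Cb^{-l_0})$, where $R_0:=|z_*|+2d_0$.
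\end{itemize}
The exceptional pairs change $\Sigma$ by at most $Cb^{-n}/l_0$. Altogether,
\[
 \Sigma\ge b^{-n}\bigl(c-C/l_0-Cb^{-l_0}-C\omega_{R_0}(Cb^{-l_0})-o(1)\bigr).
\]
By Lemma~\ref{lem:transversal}, we can fix $l_0$ so that $\Sigma\ge cb^{-n}$ for large $N$. Lemma~\ref{lem:pair} then gives $N\E\,\eta_s(G_s)^2\ge cb^{-n}\ge cN^{-1/(2p+1)}$. \qed

\end{document}
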